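# Static Versus Dynamic Monitoring With Convex Costs: A Sharp Trade-off Under Stagewise Symmetric Uncertainty

Claude

*Autonomous unpublished manuscript*

We study a decision maker who controls a linear system, can inspect its state only a limited number of times, and minimizes a worst-case cost. How many inspections at dates fixed in advance are needed to replace $n$ inspections at adaptively chosen dates? We allow any cost that is jointly convex in disturbances and actions, and let each period's disturbance range over its own compact, convex, symmetric set. The fixed schedule must match the adaptive guarantee when facing these sets scaled by a factor $\gamma$. For every integer $k\ge2$ and $1/(k+1)<\gamma<1/k$, we prove that the hardest instances require $\Theta(n^{k/(k-1)})$ fixed dates, with constants depending only on $\gamma$. For $\gamma>1/2$ and large $n$, no number of dates suffices for all instances. With $N\ge10n$ fixed dates, the best factor that can be guaranteed is $\Theta(\log(N/n)/\log N)$. The guarantees do not depend on the horizon, the dimension or the cost. They also hold against event-triggered monitoring if an inspection reveals all past disturbances. Our schedules come from a fixed-point argument, and the matching lower bounds use high-dimensional states.

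*Key words:* robust optimization, monitoring, adaptivity gap, information discovery, event-triggered control

## 1. Introduction

Consider a decision maker (DM) who steers an uncertain system but sees its state only when he inspects it. He can announce all inspection dates at the outset, or let each inspection determine the date of the next. Iancu, Trichakis and Yoon (2021) call these options *static* and *dynamic* monitoring. They prove that the two have the same worst-case value when rewards are monotone in the state and the uncertainty sets are suitably ordered lattices. The reason is that nature then has a single worst response: it makes every state as low as possible.

Many systems have no such response. A warehouse that counts its stock only occasionally suffers from both shortage and excess. A physician who adjusts a dose between tests must keep several measurements within ranges. In these problems an inspection shows which risk is building up, and hence when the next look is needed. Is there any limit to what the DM loses by fixing his dates? A fixed schedule could cover every date that a dynamic policy might use, but even with two inspections this can be the whole horizon.

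We show that convexity supplies such a limit, and we determine it. We assume linear dynamics, a jointly convex cost, and disturbances that range over a compact, convex, symmetric set in each period. Let $N^*(n,\gamma)$ be the number of static dates needed to match, in every such instance, the worst-case cost of $n$ dynamic dates, when the static policy faces uncertainty scaled by $\gamma$. Our contributions are as follows.

- **The order of $N^*(n,\gamma)$.** We find it whenever $1/\gamma$ is not an integer (Theorem 1). The exponent is a step function of $\gamma$:

| Fraction $\gamma$ of the uncertainty | Static dates needed, for large $n$ |
|---|---|
| $1/2<\gamma\le1$ | no finite number |
| $1/3<\gamma<1/2$ | $\Theta(n^2)$ |
| $1/4<\gamma<1/3$ | $\Theta(n^{3/2})$ |
| $1/(k+1)<\gamma<1/k$ | $\Theta(n^{k/(k-1)})$ |

- **Exact approximation factors.** For nonnegative, positively homogeneous costs, no scaling is needed. A schedule of $O(n^{k/(k-1)})$ dates comes within a factor $k+\varepsilon$ of the dynamic optimum, and $k$ cannot be lowered (Corollary 1).

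- **Budgets close to $n$.** For all $N\ge10n$, the best fraction is of order $\log(N/n)/\log N$ (Theorem 2). Thus $10n$ static dates lose only a logarithmic factor. Exactly $n$ dates can lose a polynomial factor (Proposition 2).

- **Extensions.** If inspections reveal all past disturbances, the same thresholds hold against a policy that watches the system continuously and raises $n$ alarms (Theorem 3). The logarithmic guarantee also holds for Central-Limit-Theorem-type (CLT) uncertainty sets (Theorem 4).

Our static policy averages the actions of the dynamic policy over $k$ simulated runs. Each run accounts for the true disturbances only while the dynamic policy is not looking, and passes the remainder to the next run. The difficulty is that nature could use the true disturbances to make all the runs look at the same time. We prevent this by hiding the true disturbances among random decoys. The distribution of the decoys and the static schedule come from a single equilibrium (Lemma 2).

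### 1.1. Literature Review

The question comes from Iancu et al. (2021), and our model is closest to their extension in which the DM can inject or extract value. We replace their order assumptions by convexity and symmetry, and we allow planned actions between inspections. Neither model contains the other; in particular, we do not cover all-or-nothing stopping. Nohadani and Roy (2017) study statically chosen observation times.

A large literature in robust optimization compares simple and fully adjustable decision rules under a given flow of information (e.g., Ben-Tal et al. 2004, Bertsimas and Goyal 2010, Bertsimas et al. 2010). Vayanos et al. (2020) let that flow depend on decisions and develop solution methods, and Chen et al. (2026) study the complexity of such models. In stochastic programming, Basciftci et al. (2019) and Kayacık et al. (2024) optimize fixed dates for revising a plan, while Wang et al. (2026) limit the number of revisions along each scenario. We know of no earlier comparison of fixed and adaptive dates that covers arbitrary convex costs and is independent of the horizon.

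Two lines of work come closest. In information-based complexity, adaptive measurements improve the worst-case recovery of a linear quantity over a symmetric convex set by at most a factor of two (Gal and Micchelli 1980, Traub and Woźniakowski 1980; see Krieg et al. 2024 for recent progress). There, a single decision follows all the measurements. Our results show that no constant factor survives at equal budgets once decisions and measurements alternate. In control, event-triggered sampling can beat periodic sampling on average (Åström and Bernhardsson 2002). Antunes and Hespanha (2023) show, under technical assumptions, that it cannot improve both the $\ell_2$ gain and the worst-case sampling rate of a time-invariant system. Their argument is specific to quadratic costs and energy-bounded disturbances.

Several ingredients of our proofs are borrowed. Running an adaptive policy on fictitious data is standard in stochastic probing (Gupta et al. 2016, Bradac et al. 2019). Defending against an opponent by sampling from his own strategy appears in Cheng et al. (2020). Our Poisson identity is a case of the Mecke formula (Last and Penrose 2017), which also underlies the Poisson games of Myerson (1998). The fixed-point step is the usual existence argument for variational inequalities (Hartman and Stampacchia 1966).

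### 1.2. Notation and Terminology

Dates are integers $0,\dots,T$, and period $t$ ends at date $t$. The interval $I=(a,b]$ consists of the periods $a+1,\dots,b$. It *starts* at $a$, *ends* at $b$, and has length $|I|=b-a$. Its *interior dates* are $a+1,\dots,b-1$. We write $w_I$ for the restriction of a sequence $w$ to $I$. Logarithms are natural, and $n\ge1$ throughout.

## 2. Model

### 2.1. State Evolution and Uncertainty Set

The state $x_t\in\mathbb R^d$ evolves as
$$x_0=0,\qquad x_t=A_tx_{t-1}+w_t,\qquad t=1,\dots,T,$$
where the matrices $A_t$ are known. Nature chooses the disturbance path $w=(w_1,\dots,w_T)$ from an uncertainty set $\mathcal U$.

This also covers linear systems with controls and known trends, because the DM can subtract their effect from anything he observes. We say that the state *records the history* if $x_t$ determines $w_1,\dots,w_t$. We assume this only where stated.

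### 2.2. Decision Problem

At each date $t\ge1$, the DM first observes $x_t$ if $t$ is a monitoring date, and then takes a vector-valued action $y_t$. The action is a deterministic function of the observations made so far.

A *static* policy fixes its monitoring dates at time $0$. A *dynamic* policy fixes the first date at time $0$, and chooses each later date at the preceding one. We write $y^\Pi(w)$ for the sequence of actions taken by a policy $\Pi$ on the path $w$.

The cost is $g(w,y)\in\mathbb R\cup\{+\infty\}$, where $+\infty$ represents a violated constraint. For $\gamma\in[0,1]$, let
$$J(n)=\inf_{\substack{\Pi\text{ dynamic}\\ \le n\text{ dates}}}\ \sup_{w\in\mathcal U}g\big(w,y^\Pi(w)\big),\qquad V(N,\gamma)=\inf_{\substack{\Sigma\text{ static}\\ \le N\text{ dates}}}\ \sup_{w\in\gamma\mathcal U}g\big(w,y^\Sigma(w)\big).$$

### 2.3. Applications

*Inventory.* The disturbances are deviations of demand or shrinkage from forecast, an inspection is a stock count, and the actions are orders and transfers. Convex ordering, holding and backlog costs fit the model, as do capacity constraints.

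*Healthcare.* In a linear model of a patient's response, an inspection is a panel of tests and the actions are doses. The cost can penalize departures from a therapeutic range in either direction, and can cap cumulative exposure.

### 2.4. Assumptions

**ASSUMPTION 1.** *The cost $g$ is jointly convex in $(w,y)$.*

The cost need not be monotone, continuous, or additive over time.

**ASSUMPTION 2.** *$\mathcal U=W_1\times\dots\times W_T$, where each $W_t$ is nonempty, compact, convex, and satisfies $W_t=-W_t$.*

Every box satisfies this once its center is absorbed into the trend. With $A_t$ equal to the identity, a fixed box $W_t$ gives envelopes that widen linearly after each observation. Envelopes that widen like a square root are treated in §4.2.

An *instance* is any choice of horizon, dimensions, dynamics, uncertainty set and cost satisfying both assumptions. Define
$$N^*(n,\gamma)=\inf\{N: V(N,\gamma)\le J(n)\text{ in every instance}\},$$
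$$\gamma^*(n,N)=\sup\{\gamma\in[0,1]: V(N,\gamma)\le J(n)\text{ in every instance}\}.$$

## 3. Analysis

We first set up a way of running a dynamic policy on fictitious paths. We then prove the main theorem, construct the hard instances, and treat general budgets.

### 3.1. Simulating a Dynamic Policy

Fix a dynamic policy $\Pi$ with at most $n$ dates. A static policy $\Sigma$ *reproduces $\Pi$ on $\gamma\mathcal U$* if
$$\big(w,y^\Sigma(w)\big)\in\operatorname{conv}\big\{(z,y^\Pi(z)):z\in\mathcal U\big\}\qquad\text{for all }w\in\gamma\mathcal U.\tag{1}$$
In that case, for every convex $g$, the worst-case cost of $\Sigma$ on $\gamma\mathcal U$ is at most that of $\Pi$ on $\mathcal U$. All our guarantees are proved in the form (1).

For $I=(a,b]$, let $W_I=\prod_{t\in I}W_t$ and $\Phi_Iv=\sum_{t\in I}A_b\cdots A_{t+1}v_t$, where an empty product is the identity. Then
$$x_b=A_b\cdots A_{a+1}x_a+\Phi_Iw_I.$$
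Thus observations at $a$ and $b$ reveal $\Phi_Iw_I$, and states from date $b$ onward depend on $w_I$ only through $\Phi_Iw_I$. The following lemma lets us work with finitely many values of this quantity.

**LEMMA 1.** *For each interval $I$ and $\eta\in(0,1)$, there is a finite set $E_I\subseteq W_I$ with the following property. For every $v\in(1-\eta)W_I$, there is a finitely supported random pair $(\tilde v,\hat v)\in W_I\times E_I$ such that $\mathbb E\tilde v=v$, $\Phi_I\tilde v=\Phi_I\hat v$, and the law of $\hat v$ depends on $v$ only through $\Phi_Iv$.*

*Proof.* Let $S$ be the span of $W_I$, and let $\Psi:\Phi_I(S)\to S$ be a linear right inverse of $\Phi_I$. Being convex and symmetric, $W_I$ is a neighborhood of $0$ in $S$. Choose a grid in $\Phi_I(S)$ so fine that $\Psi$ maps the difference of any two points of a cell into $\eta W_I$. Let $E_I$ contain one preimage in $W_I$ of each grid point in the bounded set $\Phi_I(W_I)$.

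Round $\xi=\Phi_Iv$ to a random corner $\xi'$ of its cell, with $\mathbb E\xi'=\xi$. Set $\tilde v=v+\Psi(\xi'-\xi)$, which lies in $W_I$ and has image $\xi'$. Let $\hat v$ be the element of $E_I$ with that image. ∎

Fix such sets $E_I$. A *segment* is an interval $I$ together with a *label* in $E_I$. A *pattern* is a set of segments with pairwise disjoint intervals. There are finitely many patterns.

Given a finite multiset of segments, we *run* $\Pi$ on it as follows. Begin with the zero path, and process the segments in order of their starting dates. A segment on $(a,b]$ has one of three fates.

1. It is *masked* if another segment of the multiset contains its first period $a+1$. A duplicate counts as another segment.
2. Otherwise, it is *caught* if $\Pi$, on the path built so far, monitors at one of its interior dates.
3. Otherwise, it is *absorbed*, and its label is added to the path in periods $a+1,\dots,b$.

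The test in the second case depends only on the path up to date $a$, because $\Pi$ has by then chosen its first date after $a$. Runs have three properties.

- **(P1)** The final path lies in $\mathcal U$, and at most $n$ segments are caught. Indeed, unmasked segments are disjoint, since of two overlapping intervals one contains the first period of the other.
- **(P2)** The fate of a segment starting at $a$ depends only on the intervals of the segments starting by $a$ and the labels of those ending by $a$.
- **(P3)** Suppose that in the final path we replace labels of absorbed segments by other elements of $W_I$ with the same image under $\Phi_I$. Then the actions of $\Pi$ do not change. The states change only at interior dates of those segments, so by induction $\Pi$ monitors at the same dates and sees the same states.

### 3.2. The Number of Static Dates

**THEOREM 1.** *Under Assumptions 1 and 2, the following hold for every integer $k\ge2$.*

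*(i) If $\gamma<1/k$, every dynamic policy with at most $n$ dates is reproduced on $\gamma\mathcal U$ by a static policy whose number of dates is at most*
$$1+2k\left(\frac{4n}{1-k\gamma}\right)^{k/(k-1)}.$$

*(ii) If $\gamma>1/(k+1)$, there is $c=c(k,\gamma)>0$ such that $N^*(n,\gamma)\ge c\,n^{k/(k-1)}$ for all large $n$.*

*(iii) If $\gamma>1/2$, then $N^*(n,\gamma)=\infty$ for all large $n$.*

*In particular, $N^*(n,\gamma)=\Theta(n^{k/(k-1)})$ for each fixed $\gamma\in\big(\frac1{k+1},\frac1k\big)$.*

*Proof of Theorem 1(i).* Set
$$\delta=1-k\gamma,\qquad\eta=\frac\delta4,\qquad\rho=\frac\delta{4k},\qquad\theta=\Big(\frac\delta{4n}\Big)^{1/(k-1)}.$$
We use Lemma 2, proved below. It provides a random multiset $\mathcal D$ of segments, called *decoys*, and a partition of $(0,T]$ into at most $1+2n/(\rho\theta)$ intervals, called *blocks*, with two properties.

- **(D1)** Each period is covered by a decoy with probability at most $\rho$.
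- **(D2)** Let $P$ be any fixed pattern whose intervals are blocks of length at least two. In the run on $\mathcal D$ together with $P$, the expected number of caught segments of $P$ is at most $\theta|P|$.

The static policy monitors at the end of each block. This gives the stated number of dates. To define its actions, fix $w\in\gamma\mathcal U$. All probabilities below refer to auxiliary random variables with finite support.

*Step 1: The $k$ runs.* Run $1$ has no decoys. Runs $2,\dots,k$ have independent copies of $\mathcal D$. Each block $B$ receives a random label $\hat v_B\in E_B$, whose law is chosen in Step 3. The labels are independent of each other and of the decoys.

Every labeled block is *offered* to run $1$, meaning that it is added to that run's multiset. A block that is caught in run $\ell<k$ is offered to run $\ell+1$. A block that is masked or absorbed goes no further. Thus at most one run absorbs each block. Let $\hat z^\ell$ be the final path of run $\ell$, and let $p_B$ be the probability that some run absorbs $B$.

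*Step 2: Every block is likely to be absorbed.* Let $P^\ell$ be the pattern offered to run $\ell$, and let $P^{k+1}$ be the set of blocks caught in run $k$. By (P1), $|P^2|\le n$. Every block in $P^2$ has an interior date, and so has length at least two.

For $2\le\ell\le k$, the pattern $P^\ell$ is independent of the decoys of run $\ell$. Conditioning on $P^\ell$ and applying (D2) gives $\mathbb E|P^{\ell+1}|\le\theta\,\mathbb E|P^\ell|$. Hence
$$\mathbb E|P^{k+1}|\le n\theta^{k-1}=\delta/4.$$
If $B$ is never absorbed, then either $B\in P^{k+1}$ or a decoy covers its first period in some run. By (D1), whatever the laws of the labels,
$$p_B\ge1-\delta/4-k\rho=1-\delta/2.\tag{2}$$

*Step 3: The labels.* We choose their laws in chronological order. For $t\in B$, consider the part of $\hat z^\ell_t$ that does not come from absorbing $B$. Let $f_t$ be its expectation, summed over the $k$ runs. This part lies in $W_t$ and vanishes unless a decoy covers $t$. Therefore
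$$f_t\in k\rho\,W_t=(\delta/4)\,W_t.\tag{3}$$

Apply (P2) to runs $1,\dots,k$ in turn. It shows that neither the label of $B$ nor any later label affects the fate of a segment that starts before $B$ ends. So $p_B$ and $f_B=(f_t)_{t\in B}$ are determined by the laws of the earlier labels. We can thus define
$$v_B=\frac{k\,w_B-f_B}{p_B}.\tag{4}$$
By (2) and (3),
$$v_B\in\frac{1-3\delta/4}{1-\delta/2}\,W_B\subseteq(1-\eta)W_B.$$
Draw $(\tilde v_B,\hat v_B)$ from $v_B$ as in Lemma 1, independently of the decoys and of the other blocks.

Let $z^\ell\in\mathcal U$ be obtained from $\hat z^\ell$ by replacing $\hat v_B$ with $\tilde v_B$ on every block absorbed by run $\ell$. The event that a run absorbs $B$ is independent of $\tilde v_B$. Hence
$$\sum_{\ell=1}^k\mathbb E z^\ell_B=p_Bv_B+f_B,\tag{5}$$
and by (4) the right side equals $kw_B$.

*Step 4: The actions.* Define
$$y=\frac1k\sum_{\ell=1}^k\mathbb E\,y^\Pi(\hat z^\ell).$$
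By (P3), $y^\Pi(\hat z^\ell)=y^\Pi(z^\ell)$. Together with (5), this gives
$$(w,y)=\frac1k\sum_{\ell=1}^k\mathbb E\big(z^\ell,y^\Pi(z^\ell)\big),$$
which is (1).

It remains to check that the static DM can compute $y_t$ at date $t$. Let $B=(a,b]$, and suppose inductively that at date $a$ he knows the laws of all earlier labels. He then knows $p_B$ and $f_B$.

Take $a<t<b$. If run $\ell$ absorbs $B$, then $\Pi$ makes no observation in the interior of $B$, so $y_t^\Pi(\hat z^\ell)$ is determined by the path up to $a$. If it does not absorb $B$, the label of $B$ does not enter its path up to $t$. Which case occurs does not depend on that label either. So $y_t^\Pi(\hat z^\ell)$ is a function of the decoys and the earlier labels, and its expectation is known at date $a$.

At date $b$ the DM learns $\Phi_Bw_B$. By (4) he learns $\Phi_Bv_B$, and by Lemma 1 he learns the law of $\hat v_B$. This determines $y_b$ and completes the induction. ∎

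Parts (ii) and (iii) are proved in §3.3. We now construct the decoys and the blocks.

**LEMMA 2.** *For all $\rho,\theta>0$, there are a finitely supported random multiset $\mathcal D$ of segments and a partition of $(0,T]$ into at most $1+2n/(\rho\theta)$ blocks that satisfy (D1) and (D2).*

*Proof.* Let $\mathcal P$ be the finite set of nonempty patterns, and let
$$K=\Big\{\lambda\in\mathbb R_+^{\mathcal P}:\ \sum_{P\text{ covers }t}\lambda_P\le\rho\ \text{ for every period }t\Big\}.$$
This set is nonempty, convex and compact. For $\lambda\in K$, take independent Poisson variables $M_P$ with means $\lambda_P$. Let $\mathcal D_\lambda$ be the multiset union of $\min(M_P,2)$ copies of each pattern $P$. A union bound gives (D1).

Add one further copy of $P$ to $\mathcal D_\lambda$, and let $c_P(\lambda)$ be the expected number of segments of this copy that are caught. It is a finite sum of products of Poisson probabilities, so it is continuous in $\lambda$.

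If a pattern is present at least twice, all its segments are masked. So only the event $M_P=0$ contributes to $c_P(\lambda)$. Likewise, in the run on $\mathcal D_\lambda$ alone, segments coming from $P$ can be caught only if $M_P=1$. Conditionally on these two events, the two multisets have the same law. Since $\mathbb P(M_P=1)=\lambda_P\,\mathbb P(M_P=0)$, property (P1) gives
$$\sum_{P}\lambda_Pc_P(\lambda)=\mathbb E\big[\text{number of caught segments in the run on }\mathcal D_\lambda\big]\le n.\tag{6}$$

By Brouwer's theorem, the map $\lambda\mapsto\operatorname{proj}_K(\lambda+c(\lambda))$ has a fixed point $\lambda^*\in K$, where $\operatorname{proj}_K$ is Euclidean projection. The optimality condition for projections gives
$$\langle c(\lambda^*),\lambda-\lambda^*\rangle\le0\qquad\text{for all }\lambda\in K.$$
So $\lambda^*$ solves the linear program $\max_{\lambda\in K}\langle c(\lambda^*),\lambda\rangle$, whose value is at most $n$ by (6). Linear programming duality yields prices $\pi_t\ge0$ such that
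$$\sum_{t=1}^T\pi_t\le\frac n\rho,\qquad\quad c_P(\lambda^*)\le\sum_{t\text{ covered by }P}\pi_t\quad\text{for every }P\in\mathcal P.\tag{7}$$

Take $\mathcal D=\mathcal D_{\lambda^*}$, and build the blocks from left to right. Each block is the longest interval of total price at most $\theta$ that starts where the previous block ends. If the next period alone costs more than $\theta$, it forms a block by itself.

Any two consecutive blocks together cost more than $\theta$, so there are at most $1+2n/(\rho\theta)$ blocks. Every block of length at least two costs at most $\theta$, so (7) gives (D2). ∎

The prices in (7) bound how much of the policy's attention any pattern of disturbances can attract to itself. The static schedule spaces its dates evenly with respect to these prices.

### 3.3. Hard Instances

In the next construction, each of many indices accumulates cost over $k+1$ levels. Dynamic monitoring can protect the few indices that have already been damaged. Static monitoring must leave some index exposed at every level.

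**PROPOSITION 1.** *Let $k\ge1$, $q\ge4$ and $m\ge1$ be integers. There is an instance in which $\mathcal U$ is a box, the state records the history, and $g$ is nonnegative, piecewise linear and positively homogeneous, such that*
$$J(n)\le1+\varepsilon\quad\text{whenever }0<\varepsilon\le1\text{ and }n\ge5kmq^{k-1}/\varepsilon^2,\tag{8}$$
$$V(N,\gamma)\ge\gamma\Big(k+1-\frac N{mq^k}\Big)\quad\text{for all }N\text{ and }\gamma.\tag{9}$$

*Proof.* The indices are $j\in\{1,\dots,q\}^k$. Take a power of two $D\ge q^k$, and let $h_j\in\{-1,1\}^D$ be distinct rows of a Hadamard matrix. Write $[r]_j=|h_j^\top r|/D$. The rows are orthogonal, so
$$\sum_j[r]_j^2\le1\qquad\text{for all }r\in[-1,1]^D.\tag{10}$$

Each period has its own $D$ coordinates of the state. Its disturbance ranges over $[-1,1]^D$ in those coordinates and is zero elsewhere, and we identify it with a vector in $\mathbb R^D$. Every $A_t$ is the identity, so the state records the history. Actions lie in $\mathbb R^D$.

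Period $1$ forms level $0$. It is followed by levels $\ell=1,\dots,k$, each with $mq^k$ periods. Level $\ell$ is split into $q^\ell$ cells of $mq^{k-\ell}$ periods, one for each value of $(j_1,\dots,j_\ell)$. Let $C_\ell(j)$ be the cell associated with $j$. Define
$$F_0(j)=[w_1]_j,\qquad F_\ell(j)=\frac1{|C_\ell(j)|}\sum_{t\in C_\ell(j)}[w_t-y_t]_j,\qquad g(w,y)=\max_j\sum_{\ell=0}^kF_\ell(j).$$

*Dynamic monitoring.* For $\ell=1,\dots,k$, monitor at the last date of level $\ell-1$, and *flag* every $j$ with $\sum_{i<\ell}F_i(j)>\varepsilon$. During level $\ell$, monitor at every date in the cells of the flagged indices, and set $y_t=w_t$ there. Set $y_t=0$ elsewhere.

A flagged index stays flagged and incurs no further cost. Any index incurs at most $1$ per level. Hence $g\le1+\varepsilon$.

To count the dates, note that $w_t-y_t\in[-1,1]^D$ in every period. By Jensen's inequality and (10), the indices sharing a cell of level $i$ contribute at most $1$ to $\sum_jF_i(j)^2$. Thus $\|F_i\|_2\le q^{i/2}$, and this also holds for $i=0$. Since $q\ge4$,
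$$\Big\|\sum_{i<\ell}F_i\Big\|_2\le\sum_{i<\ell}q^{i/2}\le2q^{(\ell-1)/2}.$$
So at most $4q^{\ell-1}/\varepsilon^2$ indices are flagged at the start of level $\ell$. Their cells contain at most $4mq^{k-1}/\varepsilon^2$ dates. Adding one date per level and summing over levels proves (8).

*Static monitoring.* Let $\phi_\ell(j)$ be the fraction of dates in $C_\ell(j)$ that are monitored. The average over $j$ of $\sum_{\ell=1}^k\phi_\ell(j)$ is at most $N/(mq^k)$. Fix an index $j$ for which the sum is no larger than this.

Nature sets $w_1=\gamma h_j$. At an unmonitored date $t$ in a cell of $j$, the action $y_t$ does not depend on $w_t$. Nature picks $w_t=\pm\gamma h_j$ with the sign that makes $[w_t-y_t]_j\ge\gamma$. All other disturbances are zero. Then $F_0(j)=\gamma$ and $F_\ell(j)\ge\gamma(1-\phi_\ell(j))$, which proves (9). ∎

*Proof of Theorem 1(ii) and (iii).* Let $k\ge1$ and $\gamma>1/(k+1)$. Choose $\varepsilon\in(0,1]$ with $\gamma(k+1)\ge1+2\varepsilon$, and take $m=1$. If $n\ge5kq^{k-1}/\varepsilon^2$ and $V(N,\gamma)\le J(n)$, then (8) and (9) force $N\ge\varepsilon q^k$.

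For $k\ge2$, take $q=\lfloor(\varepsilon^2n/(5k))^{1/(k-1)}\rfloor$, which is at least $4$ for large $n$. This gives (ii). For $k=1$, every $q\ge4$ is allowed once $n\ge5/\varepsilon^2$. This gives (iii). ∎

For homogeneous costs, such as norms of tracking errors and control effort, Theorem 1 compares the two kinds of monitoring on the same uncertainty set.

**COROLLARY 1.** *Let $R(n,N)$ be the infimum of the factors $R$ such that $V(N,1)\le R\,J(n)$ in every instance with a nonnegative, positively homogeneous cost. For every integer $k\ge2$ and $\varepsilon>0$, some $N=O(n^{k/(k-1)})$ gives $R(n,N)\le k+\varepsilon$. Moreover, if $\alpha>1$ and $\alpha/(\alpha-1)$ is not an integer, then*
$$\lim_{n\to\infty}R\big(n,\lfloor n^\alpha\rfloor\big)=\Big\lceil\frac\alpha{\alpha-1}\Big\rceil.$$

*Proof.* Rescaling a static policy shows that $V(N,\gamma)=\gamma V(N,1)$ for $\gamma>0$. The first claim is therefore Theorem 1(i) with $\gamma=1/(k+\varepsilon)$.

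For the second, let $k=\lceil\alpha/(\alpha-1)\rceil$. Then $\alpha>k/(k-1)$, so the upper limit is at most $k$. Also, either $k=2$ or $\alpha<(k-1)/(k-2)$. Apply Theorem 1(iii) in the first case, and Theorem 1(ii) with $k-1$ in the second. For every $\gamma>1/k$ and all large $n$, we obtain an instance with $V(\lfloor n^\alpha\rfloor,\gamma)>J(n)$. It comes from Proposition 1, so its cost is nonnegative and homogeneous. Hence the lower limit is at least $k$. ∎

### 3.4. General Budgets

Taking $k$ of order $\log n$ and $\gamma=1/(2k)$ in Theorem 1(i) gives $O(n\log n)$ dates. A variant of the construction reduces this to $O(n)$.

**THEOREM 2.** *Under Assumptions 1 and 2, for all $N\ge10n$,*
$$\frac1{336}\cdot\frac{\log(N/n)}{\log N}\ \le\ \gamma^*(n,N)\ \le\ 24\cdot\frac{\log(N/n)}{\log N}.$$

*Proof.* Let $r=N/n\ge10$.

*Lower bound.* Set
$$s=\sqrt{\frac{8n}{N-1}},\qquad\rho=\theta=\frac s2,\qquad\eta=\frac12,\qquad k=1+\Big\lceil\frac{\log2n}{\log(1/s)}\Big\rceil,\qquad\gamma=\frac1{8k}.$$
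We have $s^{-2}\ge9r/80\ge r^{1/20}$. Hence $s<1$ and $k\le42\log N/\log r$, so $\gamma$ is at least the claimed bound. Lemma 2 gives at most $N$ blocks.

Repeat the proof of Theorem 1(i) with two changes. First, a block is offered to the next run if it is caught *or masked*, and $P^{k+1}$ consists of the blocks that no run absorbs. No block is masked in run $1$. For $\ell\ge2$, (D1) and (D2) give $\mathbb E|P^{\ell+1}|\le(\rho+\theta)\,\mathbb E|P^\ell|$. Therefore
$$p_B\ge1-ns^{k-1}\ge\tfrac12.$$

Second, replace (4) by $v_B=2kw_B/p_B$, which lies in $\frac12W_B$. The mean of the decoys is now cancelled by one additional, deterministic path
$$z^0=2w-\frac1k\sum_{\ell=1}^k\mathbb Ez^\ell.\tag{11}$$
By (5), $z^0_B=-f_B/k$. Since $f_t\in kW_t$, we have $z^0\in\mathcal U$. Moreover, $z^0_B$ is known when $B$ starts. By Step 4, the static DM can therefore implement
$$y=\frac12\,y^\Pi(z^0)+\frac1{2k}\sum_{\ell=1}^k\mathbb E\,y^\Pi(z^\ell).$$
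By (11), the same weights applied to the paths give $w$. This proves (1).

*Upper bound.* If $n<5$, the bound exceeds $1$. Otherwise let $q=\lceil20r\rceil$, let $k$ be the largest integer with $5kq^{k-1}\le n$, and let $m=\lfloor n/(5kq^{k-1})\rfloor$. Then $m\ge n/(10kq^{k-1})$, so $N/(mq^k)\le k/2$.

Proposition 1 with $\varepsilon=1$ gives $J(n)\le2$ and $V(N,\gamma)\ge\gamma(k+2)/2$. Hence
$$\gamma^*(n,N)\le\frac4{k+2}\le\frac8{2k+1}.$$
By the maximality of $k$, $n<5(k+1)q^k\le q^{2k}$. Since $r\le q\le r^3$, it follows that $N\le r^{3(2k+1)}$. This gives the claim. ∎

## 4. Extensions

We now strengthen the dynamic benchmark, treat a second family of uncertainty sets, and show two limits of the results.

### 4.1. Event-Triggered Monitoring

An *event-triggered* policy has a sensor that sees every disturbance. At each date $t$, the sensor decides from $w_1,\dots,w_t$ whether to raise an alarm, and it raises at most $n$ alarms on any path in $\mathcal U$. An alarm reveals the state. The action $y_t$ is a function of the dates and states of the alarms up to $t$. Every dynamic policy is of this form.

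**THEOREM 3.** *Restrict attention to instances whose state records the history, and let $J(n)$ be the optimal worst-case cost over event-triggered policies with at most $n$ alarms. Then Theorems 1 and 2 remain true, with the number of dates in Theorem 1(i) replaced by $C(k,\gamma)\,n^{k/(k-1)}$ for a constant $C(k,\gamma)$.*

*Proof.* The instances of Proposition 1 record the history, and enlarging the class of policies can only lower $J(n)$. So the impossibility results carry over.

For the guarantees, we change the definition of a run. An unmasked segment on $I=(a,b]$ is now *caught* if some continuation in $W_I$ of the path up to $a$ raises an alarm at an interior date of $I$. When a segment is caught, we toss a fresh coin with success probability $\beta$. On success we add one such continuation to the path, selected without reference to the label. On failure we add nothing.

Each success produces a different alarm on the final path. So the expected number of caught segments in any run is at most $n/\beta$. Taking expectations over the coins as well, Lemma 2 holds with $n/\beta$ in place of $n$, and $\mathbb E|P^2|\le n/\beta$. We use independent coins in different runs, so $P^\ell$ is independent of both the decoys and the coins of run $\ell$.

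Property (P2) holds once the coins are fixed. Property (P3) is not needed, because $\tilde v_B=\hat v_B$ when the state records the history. Inside an absorbed block no label raises an alarm, so Step 4 is unchanged.

For Theorem 1(i), take
$$\beta=\rho=\frac\delta{8k},\qquad\theta=\Big(\frac{\beta\delta}{4n}\Big)^{1/(k-1)}.$$
Then (2) holds. A run contributes to $f_t$ only if a decoy covers $t$ or the coin of the block containing $t$ succeeds. Thus $f_t\in k(\rho+\beta)W_t$, which is (3). The rest of the proof applies, with at most $1+2n/(\beta\rho\theta)$ dates.

For Theorem 2, take $\beta=1$. That proof uses only $f_t\in kW_t$, which still holds. ∎

### 4.2. CLT-Type Uncertainty Sets

Following Bandi and Bertsimas (2012), Iancu et al. (2021) also consider envelopes that widen like the square root of elapsed time. After removing the drift and rescaling, we can write these as
$$\mathcal U_{\rm CLT}=\Big\{w:\ \Big\|\sum_{t\in I}w_t\Big\|\le\sqrt{|I|}\ \text{ for every interval }I\Big\},$$
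where we allow any norm on $\mathbb R^d$. This set couples the periods, so Assumption 2 fails.

**THEOREM 4.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal U=\mathcal U_{\rm CLT}$, let every $A_t$ be the identity, and let $N\ge10n$. Then every dynamic policy with at most $n$ dates is reproduced on $\gamma\mathcal U$ by a static policy with at most $N$ dates, where $\gamma=c\log(N/n)/\log N$.*

*Proof.* Here $\Phi_Iv=\sum_{t\in I}v_t$. Let $H_I$ be the set of sequences on $I$ that satisfy the constraints of $\mathcal U_{\rm CLT}$ on all subintervals of $I$. For $v\in H_I$, define its *excursion* to be the disturbance path that equals $v$ on $I$, equals $-\Phi_Iv/|I|$ in each of the next $|I|$ periods (up to $T$), and vanishes elsewhere.

We claim that any sum of excursions on pairwise disjoint intervals lies in $C_0\,\mathcal U_{\rm CLT}$, for an absolute constant $C_0\ge1$. The argument is the dyadic estimate of Ciesielski (1960). Put $I$ in class $i$ if $2^i\le|I|<2^{i+1}$. Starting dates within a class are at least $2^i$ apart, so at most four excursions of each class are in progress in any period. Fix an interval $(s,t]$ of length $h$.

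- *Classes with $2^i\le h$.* An excursion displaces the state by at most $2^{(i+1)/2}$, and the displacement vanishes when it ends. Adding the displacements at $s$ and $t$ bounds their effect on $x_t-x_s$ by $8\sum_{2^i\le h}2^{(i+1)/2}=O(\sqrt h)$.
- *Classes with $2^i>h$.* At most two of these disjoint intervals meet $(s,t]$, and their own periods contribute at most $2\sqrt h$. The return phases contribute at most $4h\sum_{2^i>h}2^{-i/2}=O(\sqrt h)$.

This proves the claim.

Now set $W_I=H_I/(2C_0)$. This set is compact, convex and symmetric, so Lemma 1 applies. In a run, let an absorbed segment add the excursion of its label to the path. By the claim, every final path lies in $\frac12\mathcal U_{\rm CLT}$. An excursion vanishes before its interval, and after its interval it depends only on $\Phi_Iv$. Hence (P1)–(P3) and Lemma 2 continue to hold.

Repeat the proof of the lower bound in Theorem 2, with $\gamma=1/(16kC_0)$. Then $v_B=2kw_B/p_B\in\frac12W_B$. The quantity $f_B$ now includes the return phases of earlier blocks, and it is still determined by the laws of the earlier labels. So (5) holds, and $z_B^0=-f_B/k$ is known when $B$ starts. Finally, (11) gives $z^0\in(2\gamma+\frac12)\,\mathcal U_{\rm CLT}\subseteq\mathcal U_{\rm CLT}$. The same actions therefore satisfy (1). ∎

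### 4.3. Equal Budgets and Coupled Uncertainty

The additional static dates in Theorem 2 cannot be removed. Nor can Assumption 2 be weakened to convexity and symmetry of $\mathcal U$ alone.

**PROPOSITION 2.** *Let $L\ge2$ be an integer.*

*(i) For $n=2L^2-L$, we have $\gamma^*(n,n)\le2/L$.*

*(ii) For $n=L^2$ and every $N$, there is a problem with a convex cost and a symmetric polytope $\mathcal U$ in which $V(N,\gamma)>J(n)$ for all $\gamma>2/L$.*

*Proof.* In both examples the state records the history.

(i) Let $L^2$ *active* periods alternate with $L^2$ *checkpoints*. A checkpoint has $w_t\in[-1,1]$ and the constraint $y_t=w_t$, so it must be monitored if $\gamma>0$. Let $\mathcal S$ be the family of all $L$-element sets of active periods. In an active period, $w_t$ ranges over the unit $\ell_1$ ball of $\mathbb R^{\mathcal S}$. The cost is
$$\max_{S\in\mathcal S}\ \sum_{t\in S}|w_{t,S}-y_{t,S}|.$$
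A static policy with $n$ dates and finite cost leaves some $S\in\mathcal S$ entirely unmonitored. Choosing signs as in Proposition 1, nature forces a cost of at least $\gamma L$.

The dynamic policy flags a set once its accumulated cost exceeds $1$. Until it has skipped $L$ periods, it skips each active period that lies in no flagged set, and takes $y_t=0$ there. It monitors all other periods and takes $y_t=w_t$. The accumulated costs sum to at most $L$, so at most $L-1$ sets are ever flagged. They cover at most $L^2-L$ periods, so $L$ periods are indeed skipped. The cost is at most $2$.

(ii) Take $L$ rounds of $N+1$ periods, with a scalar disturbance $w_{i,j}$ in period $j$ of round $i$. Let $\mathcal U$ be defined by $\sum_j|w_{i,j}|\le1$ for each round $i$. The cost is $\max_j\sum_i|w_{i,j}-y_{i,j}|$. A static policy with $N$ dates never monitors some position $j$, so its worst-case cost is at least $\gamma L$.

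The dynamic policy monitors at the end of each round and flags the positions whose accumulated cost exceeds $1$. In later rounds it monitors the flagged positions and takes $y=w$ there; elsewhere it takes $y=0$. At most $L-1$ positions are flagged, so it uses at most $L^2$ dates. Its cost is at most $2$. ∎

Three questions remain open. At the critical values $\gamma=1/k$, Theorem 1 only places $N^*(n,\gamma)$ between the two neighboring rates. Our lower bounds use time-varying sets and a growing dimension, so fewer dates may suffice for stationary or low-dimensional models, including those of §4.2. Finally, Lemma 2 proves that a good schedule exists, but does not give an efficient way to compute it.

## References

Antunes, D. J., J. P. Hespanha. 2023. Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate. arXiv:2310.17033.

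Åström, K. J., B. Bernhardsson. 2002. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *Proceedings of the 41st IEEE Conference on Decision and Control*.

Bandi, C., D. Bertsimas. 2012. Tractable stochastic analysis in high dimensions via robust optimization. *Mathematical Programming* **134** 23–70.

Basciftci, B., S. Ahmed, N. Gebraeel. 2019. Adaptive two-stage stochastic programming with an analysis on capacity expansion planning problem. arXiv:1906.03513.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* **99**(2) 351–376.

Bertsimas, D., V. Goyal. 2010. On the power of robust solutions in two-stage stochastic and adaptive optimization problems. *Mathematics of Operations Research* **35**(2) 284–305.

Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2010. Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research* **35**(2) 363–394.

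Bradac, D., S. Singla, G. Zuzic. 2019. (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461.

Chen, X., S. German, J. Omer, M. Poss. 2026. Robust decision-dependent information discovery is harder than robust optimization. arXiv:2611.32110.

Cheng, Y., Z. Jiang, K. Munagala, K. Wang. 2020. Group fairness in committee selection. *ACM Transactions on Economics and Computation* **8**(4).

Ciesielski, Z. 1960. On the isomorphisms of the spaces $H_\alpha$ and $m$. *Bulletin de l'Académie Polonaise des Sciences* **8** 217–222.

Gal, S., C. A. Micchelli. 1980. Optimal sequential and non-sequential procedures for evaluating a functional. *Applicable Analysis* **10** 105–120.

Gupta, A., V. Nagarajan, S. Singla. 2016. Adaptivity gaps for stochastic probing: Submodular and XOS functions. arXiv:1608.00673.

Hartman, P., G. Stampacchia. 1966. On some non-linear elliptic differential-functional equations. *Acta Mathematica* **115** 271–310.

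Iancu, D. A., N. Trichakis, D. Y. Yoon. 2021. Monitoring with limited information. *Management Science* **67**(7) 4233–4251.

Kayacık, S. E., B. Basciftci, A. H. Schrotenboer, E. Ursavas. 2024. Adaptive multistage stochastic programming. arXiv:2401.07701.

Krieg, D., E. Novak, M. Ullrich. 2024. On the power of adaption and randomization. arXiv:2406.07108.

Last, G., M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press.

Myerson, R. B. 1998. Population uncertainty and Poisson games. *International Journal of Game Theory* **27** 375–392.

Nohadani, O., A. Roy. 2017. Robust optimization with time-dependent uncertainty in radiation therapy. *IISE Transactions on Healthcare Systems Engineering* **7**(2) 81–92.

Traub, J. F., H. Woźniakowski. 1980. *A General Theory of Optimal Algorithms*. Academic Press.

Vayanos, P., A. Georghiou, H. Yu. 2020. Robust optimization with decision-dependent information discovery. arXiv:2004.08490.

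Wang, C., A. S. Estes, J.-P. P. Richard. 2026. Balancing adaptability and predictability: K-revision multistage stochastic programming. arXiv:2601.12166.
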